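\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
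\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Existence Criterion for\\
Extended Graphon Mean-Field Games in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibria in deterministic Markov policies for finite-horizon,
finite-state graphon mean-field games with state-action interactions. The
action set is compact, the interaction function is bounded, and the
coefficients are measurable in the label and continuous in the action and
the aggregate. We attach an index to each graphon, and to each game a defect
that counts the directions in which best responses fail to be convex. For
every integer $m\ge0$, all games of defect at most $m$ on a given graphon
have an equilibrium if and only if its index is at least $m$. The case $m=0$
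removes the smallness and label-continuity conditions from the existence
theorem of Amini et al., and the cases $m\ge1$ determine when concavity can
be removed as well. For interaction functions that do not depend on the
label, existence holds for all horizons up to the index. It fails for some
game once the horizon exceeds the index by two, or by one if the graphon is
positive semidefinite. Every nonnegative integer is the index of a
real-analytic positive semidefinite graphon. As an application, we obtain
equilibria for a portfolio liquidation model on step graphons.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
In a graphon mean-field game, each member of a continuum of players reacts to
an average of the others, weighted by a graphon $G$. The game is called
extended when this average involves actions as well as states, as it does
when traders move prices through their orders. Amini, Cao,
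Dayan{\i}kl{\i}, Lauri\`ere, Shao and Sulem~\cite{ACDLSS} formulate such games
in discrete time and seek a graphon mean-field equilibrium (GMFE) in
deterministic Markov policies. Their existence
theorem~\cite[Theorem~3.6]{ACDLSS} requires a uniformly strongly concave
Bellman objective, Lipschitz coefficients, a small interaction, and
continuity of the graphon and the data in the label. As they note, these
conditions are not all met in their portfolio liquidation example. Concavity
also rules out discrete choices and increasing returns.

Classical nonatomic games with finitely many aggregates need no concavity,
because a population that is indifferent between several policies can be
split among them in the right proportions. On a graphon, the split must be
right for all observers at once. This may impose infinitely many linear
constraints at each date. We determine the graphons on which these
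constraints can always be met, and show that on all other graphons
equilibria can fail to exist.

\paragraph{Literature review.}
Equilibria in \emph{randomized} policies exist under weak assumptions; see
\cite{CK} and \cite[Theorem~4.5]{ZZCD} in discrete time. General existence
results for \emph{deterministic} policies on graphons use some form of
convexity. In static games, \cite[Theorem~4.1]{Ots1} assumes quasi-concave
utilities. In continuous time, \cite{LS} and
\cite[Theorems~2.5 and~2.10]{Dje} use a convexity condition of Filippov type
or a unique maximizer of the Hamiltonian. The idea of drawing compactness
from the kernel, and not from regularity in the label, appears in
\cite{CCGL,WX}.

Purification by Lyapunov's theorem goes back, for nonatomic games, to
Schmeidler~\cite{Sch}; see also~\cite{Rath}. Khan, Rath and Sun~\cite{KRS}
showed that pure equilibria can fail to exist on the Lebesgue interval when
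the externality is infinite-dimensional. The agent spaces on which large
games always have pure equilibria are characterized by nowhere
equivalence~\cite{HS}; see~\cite{Ots2} for general trait spaces. That
condition fails when the players' characteristics distinguish all labels,
which is allowed here. Our agent space is fixed, and the condition we seek
bears on the kernel. The closest analytic notion is thinness, introduced by
Kingman and Robertson~\cite{KR} and used by Knowles~\cite{Kno} to characterize
the vector measures for which Lyapunov's theorem holds. It corresponds to the
first level of our index, and we show that it does not suffice for dynamic
games.

\paragraph{Contributions and structure.}
We work under Assumption~\ref{ass:basic}: measurability in the label,
continuity in the action and the aggregate, and a bounded interaction
function. There are three contributions.

First, we define an index $\ind(G)$ of the graphon and a defect
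$\dft(\Gamma)$ of the game. For every integer $m\ge0$, we prove that
\[
\text{every game on $G$ of defect at most $m$ has a GMFE}
\quad\Longleftrightarrow\quad m\le\ind(G)
\]
(Theorems~\ref{thm:exist} and~\ref{thm:sharp}). The games of
\cite[Theorem~3.6]{ACDLSS} have defect zero. That case is a discrete-time
counterpart of the convex results cited above, and the main novelty lies in
the cases $m\ge1$.

Second, we consider interaction functions that do not depend on the label.
The largest horizon for which existence is then guaranteed is $\ind(G)$ or
$\ind(G)+1$, and it is $\ind(G)$ if $G$ is positive semidefinite
(Theorem~\ref{thm:horizon}).

Third, every level occurs. For each integer $m\ge1$ there is a real-analytic
graphon on which all such games with $m$ periods have a GMFE, while one with
$m+1$ periods has none (Theorem~\ref{thm:levels}).

Section~\ref{sec:model} presents the model, and Section~\ref{sec:exist}
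proves existence. Section~\ref{sec:non} proves the converse statements.
Section~\ref{sec:ex} computes the index in examples and treats portfolio
liquidation. Auxiliary results are proved in the appendix.

\section{Graphon Mean-Field Games}\label{sec:model}

\subsection{Preliminaries on graphons}

Let $I=[0,1]$, and write $|E|$ for the Lebesgue measure of $E\subseteq I$.
Functions in $L^p(E)$ are extended by zero to $I$. A graphon is a symmetric
Borel function $G:I^2\to[0,1]$. It acts by $Gf(u)=\int_IG(u,v)f(v)\,dv$. This
operator is compact and self-adjoint on $L^2(I)$, and $|Gf|\le\|f\|_1$. We
call $G$ positive semidefinite if $\langle f,Gf\rangle\ge0$ for all
$f\in L^2(I)$.

\begin{definition}[Index]\label{def:index}
Let $m\ge0$ be an integer. A graphon $G$ is \emph{$m$-thin} if, for every
measurable $E\subseteq I$ with $|E|>0$ and all
$w_1,\dots,w_m\in L^\infty(I)$, there is a nonzero $h\in L^\infty(E)$ such
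that
\[
G(w_1h)=\dots=G(w_mh)=0\quad\text{a.e.}
\]
The \emph{index} $\ind(G)\in\{0,1,\dots,\infty\}$ is the supremum of such
$m$.
\end{definition}

Every graphon is $0$-thin, and an $(m+1)$-thin graphon is $m$-thin. Hence $G$
is $m$-thin exactly when $m\le\ind(G)$.

\subsection{The model}

A game on $G$ is a tuple
$\Gamma=(T,G,\cX,\cA,P,r,r_T,\varphi,\mu_{\rm init})$. The decision times are
$\cT=\{0,\dots,T-1\}$, the state space $\cX$ is finite, and the action set
$\cA$ is a nonempty compact metric space (an interval in~\cite{ACDLSS}). For
$t\in\cT$, $u\in I$, $x\in\cX$, $a\in\cA$ and $z\in\R$, we are given a
transition law $P_t^u(\cdot\mid x,a,z)\in\cP(\cX)$, rewards $r_t^u(x,a,z)$
and $r_T^u(x)$, a real interaction function $\varphi_t^u(x,a)$, and an
initial law $\mu^u_{\rm init}\in\cP(\cX)$. We call $\varphi$
\emph{label-free} if it does not depend on $u$. All games in this paper are
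required to satisfy the following.

\begin{assumption}[Standing assumption]\label{ass:basic}
The data are Borel measurable and $\varphi$ is bounded. For each $(t,u,x)$,
the functions $P$ and $r$ are continuous in $(a,z)$, and $\varphi$ is
continuous in $a$.
\end{assumption}

The deterministic Markov policies form the compact metrizable space
$\Pi=\cA^{\cT\times\cX}$. Suppose that player $v$ uses $\pi\in\Pi$ against an
aggregate path $z\in\R^\cT$. Her state distributions and total reward are
given by $\mu_0^{v,\pi,z}=\mu^v_{\rm init}$ and
\begin{align*}
\mu_{t+1}^{v,\pi,z}
&=\sum_{x}\mu_t^{v,\pi,z}(x)\,P_t^v(\cdot\mid x,\pi_t(x),z_t),\\
J^v(\pi,z)
&=\sum_{t\in\cT}\sum_x\mu_t^{v,\pi,z}(x)\,r_t^v(x,\pi_t(x),z_t)
+\sum_x\mu_T^{v,\pi,z}(x)\,r_T^v(x).
\end{align*}
These are measurable in $v$ and continuous in $(\pi,z)$. The set $B^v(z)$ of
maximizers of $J^v(\cdot,z)$ is therefore nonempty and compact, and
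$z\mapsto B^v(z)$ has a closed graph. Aggregate profiles belong to the
Hilbert space $\HH=L^2(I)^\cT$.

\begin{definition}[Graphon mean-field equilibrium]
A GMFE consists of a measurable map $u\mapsto\pi^u\in\Pi$ and a profile
$Z\in\HH$ such that, for a.e.\ $u$, we have $\pi^u\in B^u(Z^u)$ and
\begin{equation}\label{eq:consistency}
Z_t^u=\int_IG(u,v)\sum_x\varphi_t^u(x,\pi_t^v(x))\,
\mu_t^{v,\pi^v,Z^v}(x)\,dv,\qquad t\in\cT.
\end{equation}
\end{definition}

The right-hand side of~\eqref{eq:consistency} involves only
$Z_0,\dots,Z_{t-1}$. So $Z$ is the aggregate generated recursively by the
policy profile, and this is \cite[Definition~2.3]{ACDLSS}.

\subsection{Characterization of graphon mean-field equilibria}

We use three standard facts; see \cite[Chapters~17 and~18]{AB}.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item\label{F:max} (Measurable maximum theorem and Castaing representation.)
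Let $M$ be compact metric, and let $f:I\times M\to\R$ be measurable in the
first variable and continuous in the second. There are countably many
measurable maps $I\to M$ whose values at each $v$ form a dense subset of the
set of maximizers of $f(v,\cdot)$.
\item\label{F:sel} (Aumann.) Let $E\subseteq I$ be measurable and $M$ Polish.
A product-measurable subset of $E\times M$ with nonempty sections over $E$
admits a measurable selection, defined a.e.
\item\label{F:fix} (Kakutani--Fan--Glicksberg.) A correspondence from a
nonempty compact convex subset of a locally convex Hausdorff space to itself
has a fixed point if its graph is closed and its values are nonempty and
convex.
\end{enumerate}

Write $\varphi_t^\bullet(x,a)\in L^2(I)$ for the function
$u\mapsto\varphi_t^u(x,a)$. It is continuous in $a$ by dominated convergence.
Player $v$ affects the others only through her \emph{signal}
\[
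\Theta^v(\pi,z)=\Big(\sum_x\mu_t^{v,\pi,z}(x)\,
\varphi_t^\bullet(x,\pi_t(x))\Big)_{t\in\cT}\in\HH,
\]
which is measurable in $v$ and continuous in $(\pi,z)$. Her optimal signals
form the compact set
\[
K^v(z)=\{\Theta^v(\pi,z):\pi\in B^v(z)\}.
\]
All signals lie in one continuous image of the compact set
$\cP(\cX)^\cT\times\Pi$. The closed convex hull $C\subset\HH$ of this image
is compact. Set
\[
\cS=\{\theta\in L^2(I;\HH):\theta^v\in C\text{ for a.e.\ }v\},
\qquad
(\bG\theta)_t^u=\int_IG(u,v)\,\theta_t^v(u)\,dv,
\]
where $L^2(I;\HH)$ is identified with $L^2(I^2)^\cT$. The linear map
$\bG:L^2(I;\HH)\to\HH$ has norm at most one. For $f\in L^2(I)$ and
$e\in\HH$,
\begin{equation}\label{eq:tensor}
\theta^v=f(v)e\quad\Longrightarrow\quad(\bG\theta)_t^u=Gf(u)\,e_t(u).
\end{equation}

\begin{lemma}\label{lem:char}
A profile $Z\in\HH$ is the aggregate of a GMFE if and only if $Z=\bG\theta$
for some $\theta\in\cS$ with $\theta^v\in K^v(Z^v)$ for a.e.\ $v$.
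\end{lemma}

\begin{proof}
Given a GMFE, take $\theta^v=\Theta^v(\pi^v,Z^v)$. Conversely, given
$\theta$, apply~\ref{F:sel} to the measurable set of pairs $(v,\pi)$ with
$J^v(\pi,Z^v)=\max_\Pi J^v(\cdot,Z^v)$ and $\Theta^v(\pi,Z^v)=\theta^v$. For
the selected profile, the identity $Z=\bG\theta$
is~\eqref{eq:consistency}.
\end{proof}

\section{Existence of graphon mean-field equilibria}\label{sec:exist}

\subsection{Assumptions and preliminary results}

\begin{definition}[Defect]\label{def:defect}
The \emph{defect} $\dft(\Gamma)$ is the least dimension of a
finite-dimensional subspace $L\subset\HH$ with the following property: for
a.e.\ $v$ and every $z\in\R^\cT$, the set $K^v(z)$ is convex or is contained
in a translate of $L$. If there is no such $L$, the defect is infinite.
\end{definition}

\begin{assumption}[Defect bounded by the index]\label{ass:defect}
$\dft(\Gamma)$ is finite and $\dft(\Gamma)\le\ind(G)$.
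\end{assumption}

The next lemma bounds the defect in terms of the data. For fixed $(v,z)$, put
$V_T=r_T^v$ and
\begin{equation}\label{eq:bellman}
f_t(x,a)=r_t^v(x,a,z_t)+\sum_{x'}P_t^v(x'\mid x,a,z_t)V_{t+1}(x'),
\qquad V_t(x)=\max_{a\in\cA}f_t(x,a).
\end{equation}
Let $A_t^{v,z}(x)$ be the set of maximizers of $f_t(x,\cdot)$.

\begin{lemma}\label{lem:defect}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
\item Suppose that, for a.e.\ $v$ and all $(z,t,x)$, the set
\[
\big\{\big(P_t^v(\cdot\mid x,a,z_t),\varphi_t^\bullet(x,a)\big):
a\in A_t^{v,z}(x)\big\}
\]
is convex, as it is when the maximizer is unique. Then $\dft(\Gamma)=0$.
\item In all cases,
$\dft(\Gamma)\le\sum_{t\in\cT}
\dim\spn\{\varphi_t^\bullet(x,a):x\in\cX,\,a\in\cA\}$.
In particular, $\dft(\Gamma)\le T$ if $\varphi$ is label-free, and
$\dft(\Gamma)\le T|\cX||\cA|$ if $\cA$ is finite.
\end{enumerate}
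\end{lemma}

\begin{proof}See Section~\ref{pf:defect}.\end{proof}

We call $Z\in\HH$ a \emph{relaxed equilibrium aggregate} if $Z=\bG\theta$ for
some $\theta\in\cS$ with $\theta^v\in\cco K^v(Z^v)$ for a.e.\ $v$.

\begin{proposition}\label{prop:relaxed}
Under Assumption~\ref{ass:basic}, a relaxed equilibrium aggregate exists.
\end{proposition}

\begin{proof}See Section~\ref{pf:relaxed}.\end{proof}

We also record some measurability facts. Let
$\beta^v(z,p)=\max_{k\in K^v(z)}\langle p,k\rangle$, and fix a countable
dense set $D\subset\HH$. Then
\begin{equation}\label{eq:support}
\cco K^v(z)=\{y\in\HH:\langle p,y\rangle\le\beta^v(z,p)
\text{ for all }p\in D\}.
\end{equation}
For $Z\in\HH$, fact~\ref{F:max} and the continuity of $\Theta^v$ give
countably many measurable maps $I\to\HH$ whose values at $v$ are dense in
$K^v(Z^v)$. Hence $v\mapsto\beta^v(Z^v,p)$ is measurable, and so is
$v\mapsto\operatorname{dist}(\eta^v,K^v(Z^v))$ for $\eta\in\cS$.

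\subsection{Existence theorem}

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{ass:basic} and~\ref{ass:defect}, every relaxed
equilibrium aggregate is the aggregate of a GMFE. In particular, a GMFE
exists.
\end{theorem}

\begin{proof}
We adapt the extreme point argument of Lindenstrauss~\cite{Lin}. Let $Z$ be a
relaxed equilibrium aggregate, and write $K(v)=K^v(Z^v)$ and
$Q(v)=\cco K(v)$. Let $L$ be as in Definition~\ref{def:defect}, with
orthonormal basis $e_1,\dots,e_m$, where $m\le\ind(G)$.

\medskip\noindent\textbf{Step 1. Choice of an extreme point.}
The set
\[
\cS_Z=\{\eta\in\cS:\ \bG\eta=Z,\ \eta^v\in Q(v)\text{ for a.e.\ }v\}
\]
is nonempty, convex, bounded and closed in $L^2(I;\HH)$. It is thus weakly
compact, and has an extreme point $\eta$ by the Krein--Milman theorem. Let
$E=\{v:\eta^v\notin K(v)\}$. By Lemma~\ref{lem:char}, it suffices to prove
$|E|=0$. Suppose that $|E|>0$.

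\medskip\noindent\textbf{Step 2. A measurable direction of perturbation.}
For a.e.\ $v\in E$ we have $\eta^v\in Q(v)\setminus K(v)$, so the compact set
$K(v)$ is not convex. It therefore lies in a translate of $L$, and $Q(v)$ is
its ordinary convex hull. It follows that $\eta^v$ is not an extreme point of
$Q(v)$. Thus there is $y\in L\setminus\{0\}$ with $\eta^v\pm y\in Q(v)$.

By~\eqref{eq:support}, the set of such pairs $(v,y)$ is measurable.
By~\ref{F:sel}, it has a measurable selection
$y^v=\sum_{i=1}^mw_i(v)e_i$. Put $y^v=0$ outside $E$. The functions $w_i$ are
bounded by the diameter of $C$.

\medskip\noindent\textbf{Step 3. Application of thinness.}
As $G$ is $m$-thin, there is a nonzero $h\in L^\infty(E)$ with $|h|\le1$ and
$G(w_ih)=0$ for all $i$. By~\eqref{eq:tensor}, $\bG(hy)=0$. By convexity,
$\eta^v\pm h(v)y^v\in Q(v)$ for a.e.\ $v$. Hence $\eta\pm hy\in\cS_Z$. Since
$hy\ne0$, this contradicts the choice of $\eta$. The last assertion of the
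theorem now follows from Proposition~\ref{prop:relaxed}.
\end{proof}

\begin{corollary}\label{cor:source}
The conclusion of \cite[Theorem~3.6]{ACDLSS} holds under Assumptions~3(1), 4
and~5 of that paper alone. In particular, its smallness condition
(Assumption~6) and its continuity conditions in the label (Assumptions~1, 2
and~7) can be dropped.
\end{corollary}

\begin{proof}
The three retained assumptions imply our Assumption~\ref{ass:basic}. In the
notation of~\cite{ACDLSS}, Assumption~3(1) gives $|V_{t+1}|\le TC_r$, and
then $\partial_{aa}^2f_t<-\epsilon_r$ in~\eqref{eq:bellman}. The maximizers
are unique, so the defect is zero and Theorem~\ref{thm:exist} gives a GMFE.
This GMFE yields a solution of the forward-backward system by
\cite[Theorem~2.4]{ACDLSS}.
\end{proof}

The defect must be assumed finite even for $G\equiv1$, whose index is
infinite by Proposition~\ref{prop:examples} below. The following example is
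an instance of the phenomenon found in~\cite{KRS}. From now on,
$\tau(z)=\max\{-1,\min\{1,z\}\}$.

\begin{example}
Take $G\equiv1$, $T=1$, one state, $\cA=[-1,1]$, $r_T=0$, and
\[
\varphi_0^u(a)=\max\{-u,\min\{u,a\}\},\qquad
r_0^u(a,z)=-2\big||a|-u\big|-a\tau(z).
\]
All best responses lie in $\{-u,u\}$. At a GMFE, player $u$ would play
$us(u)$, where $|s(u)|=1$, $s(u)Z^u\le0$ and
$Z^u=\int_I\min\{u,v\}s(v)\,dv$. However,
$\int_Is(u)Z^u\,du=\int_0^1(\int_t^1s)^2\,dt>0$. So there is no GMFE.
\end{example}

\section{Nonexistence Results}\label{sec:non}

In Sections~\ref{sec:mono} and~\ref{sec:osc}, we fix a graphon $G$ and an
integer $m>\ind(G)$, and construct games without a GMFE by two methods. Both
start from the following lemma.

\begin{lemma}\label{lem:normal}
There are a compact set $E\subseteq I$ with $|E|>0$ and continuous functions
$w_0,\dots,w_{m-1}:I\to[-1,1]$, with $w_0\equiv1$, such that
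\begin{equation}\label{eq:inj}
h\in L^\infty(E),\quad G(w_ih)=0\ \text{ for }0\le i<m
\qquad\Longrightarrow\qquad h=0.
\end{equation}
\end{lemma}

\begin{proof}See Section~\ref{pf:normal}.\end{proof}

Set $w_i=0$ for $i\ge m$. The games share the following dynamics. The action
set is $[-1,1]$ and the terminal reward is zero. The state has two
coordinates $(\sigma,y)\in\{-1,1\}^2$, which start at $(1,1)$. Put
$s_0(x,a)=a$, and $s_t(x,a)=\sigma$ for $t\ge1$. Given $(x,a,z)$ at time $t$,
the next values of $\sigma$ and $y$ are independent, with respective means
$s_t(x,a)$ and $p_t^u(z)$. The functions $p_t^u:\R\to[-1,1]$ will be
specified in each case.

Thus $\sigma$ is frozen from time $1$ on, and $y$ is independent of it. Let
$\alpha$ be the action taken at time $0$ in the initial state. Against any
aggregate path $z$,
\begin{equation}\label{eq:means}
\E[s_t]=\alpha,\qquad\E[y_t]=p_{t-1}^u(z_{t-1}),\qquad
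\E[s_ty_t]=\alpha\,p_{t-1}^u(z_{t-1}),
\end{equation}
with the convention $p_{-1}^u\equiv1=w_0(u)$.

\subsection{Nonexistence by monotonicity}\label{sec:mono}

\begin{proposition}\label{prop:mono}
Let $m>\ind(G)$. There is a game on $G$ with four states, label-free
$\varphi$, horizon $2m$ and defect at most $m$ that has no GMFE. If $G$ is
positive semidefinite, the horizon can be taken to be $m$. The action set can
be either $[-1,1]$ or $\{-1,1\}$.
\end{proposition}

\begin{proof}
\textbf{Step 1. The interaction.}
For general $G$, let $T=2m$ and $H=G^2$ (the square of the operator). For
$0\le i<m$, set $t_i=2i+1$ and
\[
\varphi_{2i}=s_{2i}\,y,\qquad\varphi_{2i+1}=y,\qquad
p_{2i}^u(z)=\tau(z),\qquad p_{2i+1}^u(z)=w_{i+1}(u).
\]
For positive semidefinite $G$, let $T=m$ and $H=G$, and set $t_i=i$,
$\varphi_i=s_iy$ and $p_i^u(z)=w_{i+1}(u)$.

In both cases the coordinates of a signal are constant functions.
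By~\eqref{eq:means}, at most $m$ of them depend on the policy, namely the
even ones in the first case. The defect is therefore at most $m$, whatever
the rewards.

Consider a policy profile with initial actions $\alpha(u)$. Since
$|\varphi|\le1$, its aggregate satisfies $|Z_t|\le1$. In the first case,
\eqref{eq:means} gives $Z_{2i}=G(w_i\alpha)$ and $Z_{2i+1}=GZ_{2i}$. In the
second case it gives $Z_i=G(w_i\alpha)$. So, in both cases,
\begin{equation}\label{eq:read}
Z_{t_i}=H(w_i\alpha),\qquad0\le i<m.
\end{equation}
Moreover, $\langle f,Hf\rangle\ge0$ for all $f$, with equality only if
$Gf=0$.

\medskip\noindent\textbf{Step 2. The rewards.}
Let $d(u)=\operatorname{dist}(u,E)$ and $\bar\alpha=\one_{I\setminus E}$.
Define
\[
r_t^u(x,a,z)=\one_{\{t=0\}}\big(a^2+a\,d(u)\big)
-\sum_{i<m}\one_{\{t=t_i\}}\,s_t(x,a)\,w_i(u)
\big(\tau(z)-H(w_i\bar\alpha)(u)\big).
\]
Suppose that there is a GMFE, with initial actions $\alpha$. Put
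$h=\alpha-\bar\alpha$ and $q=\sum_{i<m}w_iH(w_ih)$. By \eqref{eq:means}
and~\eqref{eq:read}, a policy with initial action $a$ earns player $u$ the
reward $a^2+a(d(u)-q(u))$. Optimality forces $|\alpha|=1$ and
$\alpha(d-q)=|d-q|$ a.e. Since $|\bar\alpha|\le1$, we obtain $h(d-q)\ge0$.

\medskip\noindent\textbf{Step 3. The contradiction.}
We argue as in the monotonicity method of Lasry and Lions~\cite{LL}. On $E$
we have $d=0$, and outside $E$ we have $h\le0$. Hence
\begin{equation}\label{eq:vi}
hq\le hd\le0\quad\text{a.e.}
\end{equation}
Integration gives $\sum_i\langle w_ih,H(w_ih)\rangle\le0$. Thus $G(w_ih)=0$
for every $i$, and $q=0$. Now~\eqref{eq:vi} gives $hd=0$. As $E$ is closed,
$d>0$ outside $E$, so $h\in L^\infty(E)$. By~\eqref{eq:inj}, $h=0$. This is
impossible because $|h|=|\alpha|=1$ on $E$. The argument is unchanged if
$\cA=\{-1,1\}$.
\end{proof}

\begin{remark}
The data of these games are bounded and uniformly Lipschitz in $(a,z)$. If
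$u\mapsto G(u,\cdot)\in L^2(I)$ is continuous, they are also uniformly
continuous in the label. With $\cA=[-1,1]$, Assumptions~1, 2, 4, 5 and~7
of~\cite{ACDLSS} then all hold. So this regularity cannot replace
Assumption~\ref{ass:defect}.
\end{remark}

\subsection{Nonexistence by oscillation}\label{sec:osc}

For a general graphon, we can shorten the horizon from $2m$ to $m+1$ by using
less regular rewards. We borrow a mechanism from~\cite{KRS}: any deviation of
the aggregate from zero makes best responses oscillate so fast in the label
that they produce a smaller deviation. Here each player sees only her own
aggregate, so we need a local version.

\begin{lemma}\label{lem:osc}
Let $\varepsilon>0$, and let $\cK\subset L^1(I)$ be a relatively compact set
of functions bounded by one. There is a Borel function
$\psi:I\times\R\to[-1,1]$, continuous in its second variable, with the
following property. If $g,F\in\cK$, $F\ge0$, and $s:I\to\{-1,1\}$ is
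measurable with $s(v)\psi(v,F(v))\ge0$ a.e., then
\[
\Big|\int_{\{F>0\}}g(v)s(v)\,dv\Big|\le\varepsilon\|F\|_\infty.
\]
\end{lemma}

\begin{proof}See Section~\ref{pf:osc}.\end{proof}

\begin{proposition}\label{prop:osc}
Let $m>\ind(G)$. There is a game on $G$ with label-free $\varphi$ and horizon
$m+1$ that has no GMFE.
\end{proposition}

\begin{proof}
\textbf{Step 1. The game.}
Let $\cK$ consist of the functions $Gf$ and $\one_Ew_iGf$, for $|f|\le1$ and
$i<m$. It is relatively compact because $G$ is a compact operator. Take
$\psi$ from Lemma~\ref{lem:osc} with $\varepsilon=1/(2m)$.

Let $p_t^u(z)=w_{t+1}(u)$, and add to the state a third coordinate
$\ell\in\{0,1\}$ that moves independently of the other two. It starts at $0$,
jumps to $1$ with probability $|\tau(z)|$ at each step, and then stays at
$1$. Set $\varphi_t=s_ty$ for $t<m$, and $\varphi_m=\ell$. For $u\in E$, let
$r_0^u=a^2$ and $r_m^u=\sigma\psi(u,z)$. For $u\notin E$, let $r_0^u=-a^2$.
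All other rewards are zero.

Suppose that there is a GMFE, with initial actions $\alpha$, and write
$F=Z_m$. Then
\[
Z_i=G(w_i\alpha)\quad(i<m),\qquad F=Gb,\qquad
b=1-\prod_{i<m}(1-|Z_i|).
\]
In particular, $F\in\cK$ and $\max_{i<m}|Z_i|\le b\le\sum_{i<m}|Z_i|$.
Optimality gives $\alpha=0$ a.e.\ outside $E$. For a.e.\ $u\in E$, it gives
$|\alpha(u)|=1$ and $\alpha(u)\psi(u,F(u))\ge0$.

\medskip\noindent\textbf{Step 2. The contradiction.}
Since $G$ and $b$ are nonnegative, $G$ vanishes a.e.\ on
$\{F=0\}\times\{b>0\}$. By symmetry, $Z_i=G(w_i\alpha\one_{\{F>0\}})$ a.e.\ on
$\{b>0\}$. On $\{b=0\}$ we have $Z_i=0$. Extend $\alpha|_E$ to a measurable
$s:I\to\{-1,1\}$ with $s\,\psi(\cdot,F)\ge0$ a.e. For $i<m$,
Lemma~\ref{lem:osc} gives
\[
\|Z_i\|_1\le\big\|G(w_i\alpha\one_{\{F>0\}})\big\|_1
=\sup_{|f|\le1}\int_{\{F>0\}}\one_E\,w_i\,(Gf)\,s\,dv
\le\frac{\|F\|_\infty}{2m}.
\]
Hence $\|F\|_\infty\le\|b\|_1\le\|F\|_\infty/2$, so $F=0$. The last display
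then shows that $G(w_i\alpha)=Z_i=0$ for all $i<m$. This
contradicts~\eqref{eq:inj}.
\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{thm:sharp}
Let $G$ be a graphon and $m\ge0$ an integer. Every game on $G$ that satisfies
Assumption~\ref{ass:basic} and has defect at most $m$ has a GMFE if and only
if $m\le\ind(G)$. Moreover, for games satisfying
Assumption~\ref{ass:basic}, the following are equivalent:
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=0pt]
\item $\ind(G)=\infty$;
\item every game on $G$ with label-free $\varphi$ has a GMFE;
\item every game on $G$ with a finite action set has a GMFE.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions on the index are sufficient by Theorem~\ref{thm:exist} and
Lemma~\ref{lem:defect}(ii). They are necessary by
Proposition~\ref{prop:mono}.
\end{proof}

\begin{theorem}\label{thm:horizon}
Let $G$ be a graphon and $T\ge1$. Consider the games on $G$ with horizon $T$
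and label-free $\varphi$ that satisfy Assumption~\ref{ass:basic}.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
\item If $T\le\ind(G)$, all of them have a GMFE.
\item If $T\ge\ind(G)+2$, at least one of them has no GMFE.
\item If $G$ is positive semidefinite, all of them have a GMFE if and only if
$T\le\ind(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
These games have defect at most $T$, which gives~(i). For~(ii), apply
Proposition~\ref{prop:osc} with $m=T-1$. For the necessity in~(iii), apply
Proposition~\ref{prop:mono} with $m=T$.
\end{proof}

\begin{remark}
These theorems concern classes of games, and a particular game may have a
GMFE although its defect exceeds the index. Theorem~\ref{thm:horizon} leaves
one case undecided, namely $T=\ind(G)+1$ when $G$ is not positive
semidefinite.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Graphons of prescribed index}

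We show that the levels of thinness are all distinct. The construction uses
the lacunary system $\rho_k(v)=\sqrt2\cos(2\pi4^kv)$, $k\ge1$, and a variant
of Zygmund's estimates for lacunary series on sets of positive measure
\cite[Chapter~V]{Zyg}.

\begin{lemma}\label{lem:lac}
Let $|E|>0$, and let $U\subset L^\infty(E)$ be a finite-dimensional subspace.
There are $k_0$ and $C_0$ such that every finitely supported sequence
$(c_k)_{k\ge k_0}$ in $U$ satisfies
\[
\Big\|\sum_kc_k\rho_k\Big\|_{L^2(E)}\ge\frac R{\sqrt2},\qquad
\Big\|\sum_kc_k\rho_k\Big\|_{L^4(E)}\le C_0R,\qquad
\text{where }R^2=\sum_k\|c_k\|_{L^2(E)}^2.
\]
\end{lemma}

\begin{proof}See Section~\ref{pf:lac}.\end{proof}

\begin{theorem}\label{thm:levels}
For each integer $m\ge0$, there is a real-analytic positive semidefinite
graphon $G_m$ with $\ind(G_m)=m$. On $G_m$, all games with horizon $T$ and
label-free $\varphi$ that satisfy Assumption~\ref{ass:basic} have a GMFE if
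and only if $T\le m$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and
Theorem~\ref{thm:horizon}(iii). In this proof, $v^j$ denotes the $j$th power
of $v$.

\medskip\noindent\textbf{Step 1. Definition of the graphon.}
For $n\ge0$, put
\[
g_{n,j}=\rho_{nm+j}\quad(1\le j\le m),\qquad
g_{n,0}(v)=2^{-n}v^n-\sum_{j=1}^mv^jg_{n,j}(v).
\]
These functions are entire. Choose $\kappa_n>0$ so that
$\kappa_n\sum_{j=0}^m|g_{n,j}(\zeta)|^2\le2^{-n-2}$ for all complex $\zeta$
with $|\zeta|\le n+1$. Define
\[
G_m(u,v)=\frac12+\sum_{n\ge0}\kappa_n\sum_{j=0}^mg_{n,j}(u)g_{n,j}(v).
\]
The series converges locally uniformly on $\mathbb C^2$, and its absolute
value is at most $1/2$ on $I^2$. So $G_m$ is a real-analytic graphon. We have
\[
\langle f,G_mf\rangle=\tfrac12\langle f,1\rangle^2
+\sum_{n,j}\kappa_n\langle f,g_{n,j}\rangle^2.
\]
Hence $G_m$ is positive semidefinite, and $G_mf=0$ exactly when $f$ is
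orthogonal to $1$ and to all $g_{n,j}$.

\medskip\noindent\textbf{Step 2. $G_m$ is not $(m+1)$-thin.}
Let $h\in L^\infty(I)$ satisfy $G_m(v^jh)=0$ for $0\le j\le m$. For every
$n\ge0$,
\[
2^{-n}\int_Iv^nh(v)\,dv=\sum_{j=0}^m\langle v^jh,g_{n,j}\rangle=0.
\]
Polynomials are dense in $L^1(I)$, so $h=0$. This settles the case $m=0$, and
we now assume $m\ge1$.

\medskip\noindent\textbf{Step 3. A finite-dimensional estimate.}
Fix $E$ with $|E|>0$ and $w_1,\dots,w_m\in L^\infty(I)$. From now on, norms
are taken on $E$. Let $W\subset L^\infty(E)$ be the span of the restrictions
of the $w_i$, and let $U=W+vW+\dots+v^mW$. We claim that the linear map
\[
W^{m+1}\ni(\omega_0,\dots,\omega_m)\longmapsto
(\omega_j-v^j\omega_0)_{1\le j\le m}\in U^m
\]
is injective. For an element of the kernel, the $m+1$ functions
$\omega_0,v\omega_0,\dots,v^m\omega_0$ lie in $W$, and so are linearly
dependent. A nonzero polynomial has finitely many zeros, so $\omega_0=0$.
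Then all $\omega_j$ vanish, which proves the claim. As the dimension is
finite, there is $C_1$ such that
\begin{equation}\label{eq:coercive}
\|\omega_0\|_\infty\le
C_1\Big(\sum_{j=1}^m\|\omega_j-v^j\omega_0\|_2^2\Big)^{1/2},
\qquad\omega_0,\dots,\omega_m\in W.
\end{equation}

\medskip\noindent\textbf{Step 4. $G_m$ is $m$-thin.}
Take $k_0,C_0$ from Lemma~\ref{lem:lac}, and choose $N\ge k_0$ with
$2^{1-N}C_1\le1/5$. Let
$Y=\spn\{\omega g_{n,j}:\omega\in W,\ n\ge N,\ 0\le j\le m\}$. An element
$f=\sum_{n\ge N}\sum_{j=0}^m\omega_{n,j}g_{n,j}$ of $Y$ can be written as
\[
f=\sum_{n\ge N}\sum_{j=1}^mc_{n,j}\rho_{nm+j}
+\sum_{n\ge N}2^{-n}v^n\omega_{n,0},
\qquad c_{n,j}=\omega_{n,j}-v^j\omega_{n,0}\in U.
\]
Let $R^2=\sum_{n,j}\|c_{n,j}\|_2^2$. By~\eqref{eq:coercive}, the last sum in
the expression for $f$ is bounded by $2^{1-N}C_1R\le R/5$.
Lemma~\ref{lem:lac} then gives $\|f\|_2\ge R/2$ and $\|f\|_4\le(C_0+1)R$.
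Combining these with H\"older's inequality
$\|f\|_2^3\le\|f\|_1\|f\|_4^2$, we get
\[
\|f\|_2\le4(C_0+1)^2\|f\|_1,\qquad f\in Y.
\]
The closure $\overline Y$ of $Y$ in $L^1(E)$ is therefore contained in
$L^2(E)$.

Let $Y_0=W+\sum_{n<N}\sum_{j=0}^mg_{n,j}W$, a finite-dimensional space of
bounded functions. Then $\overline Y+Y_0$ is a closed subspace of $L^1(E)$.
It is proper, because it lies in $L^2(E)$. By the Hahn--Banach theorem, some
nonzero $h\in L^\infty(E)$ annihilates it. Each $w_ih$ is then orthogonal to
$1$ and to all $g_{n,j}$, so $G_m(w_ih)=0$.
\end{proof}

\subsection{Graphons of extreme index}

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
\item Every graphon of finite rank, and in particular every step graphon, has
infinite index.
\item The Min-Max graphon $G_{\rm MM}(u,v)=\min\{u,v\}(1-\max\{u,v\})$ is
positive semidefinite and has index zero.
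\item Let $\phi=(\phi_1,\phi_2):I\to I^2$ be a Borel isomorphism of Lebesgue
measure spaces, up to null sets. For any graphon $G$, the graphon
$\widetilde G(u,v)=G(\phi_1(u),\phi_1(v))$ has infinite index.
\end{enumerate}
\end{proposition}

\begin{proof}See Section~\ref{pf:examples}.\end{proof}

Item~(iii) plays the role of nowhere equivalence~\cite{HS} in our setting. It
shows that the existence of a GMFE is not determined by the graph limit.
Indeed, consider the one-period game with $\cA=[-1,1]$, $\varphi_0=a$ and
$r_0=a^2-a\tau(z)$. This is the game of Proposition~\ref{prop:mono} with
$m=1$ and $E=I$, so it has no GMFE on $G_{\rm MM}$. It has one on
$\widetilde G_{\rm MM}$, although the two graphons have the same homomorphism
densities.

\subsection{Portfolio liquidation}

In the model of \cite[Section~6]{ACDLSS}, inventories lie on a finite grid,
and trading rates lie in a compact interval or in a finite subset of it. The
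interaction and the rewards are
\[
\varphi_t(x,a)=a,\qquad
r_t(x,a,z)=\Big(\gamma xz-\frac{c_\alpha}2a^2\Big)\Delta t,\qquad
r_T(x)=-\frac{c_T}2x^2.
\]
The inventory moves up or down with probabilities $p_\pm/\max\{1,p_++p_-\}$,
where $p_+$ and $p_-$ are positive parts of affine functions of $a$. Moves
that would leave the grid are suppressed. These transitions are continuous in
$a$, although not differentiable in general. So
Assumption~\ref{ass:basic} holds, and $\varphi$ is label-free.

By Theorem~\ref{thm:sharp} and Proposition~\ref{prop:examples}(i), the model
has a GMFE on every step graphon, for all parameters, horizons and measurable
initial distributions. This covers the Mean-Field and Star graphons used
in~\cite{ACDLSS}. We make no existence claim for this model on the Min-Max
graphon.

\appendix

\section{Proofs of Propositions and Lemmas}

\subsection{Proof of Lemma~\ref{lem:defect}}\label{pf:defect}

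(i) Fix $(v,z)$. For a policy $\pi$ with state distributions $\mu_t$,
telescoping gives
\[
\sum_x\mu_0(x)V_0(x)-J^v(\pi,z)
=\sum_{t\in\cT}\sum_x\mu_t(x)\big(V_t(x)-f_t(x,\pi_t(x))\big).
\]
Thus $\pi\in B^v(z)$ if and only if $\pi_t(x)\in A_t^{v,z}(x)$ whenever
$\mu_t(x)>0$.

Let $\pi,\pi'\in B^v(z)$ have state distributions $\mu,\mu'$. Let
$\lambda\in[0,1]$ and $\bar\mu=\lambda\mu+(1-\lambda)\mu'$. Write
$M_t(x,a)=(P_t^v(\cdot\mid x,a,z_t),\varphi_t^\bullet(x,a))$. By the
convexity assumption, we can choose $\bar\pi_t(x)\in A_t^{v,z}(x)$ with
\[
\bar\mu_t(x)M_t(x,\bar\pi_t(x))
=\lambda\mu_t(x)M_t(x,\pi_t(x))+(1-\lambda)\mu_t'(x)M_t(x,\pi_t'(x)).
\]
Sum over $x$. The first component shows, by induction on $t$, that $\bar\pi$
has state distributions $\bar\mu$. The second shows that its signal is
$\lambda\Theta^v(\pi,z)+(1-\lambda)\Theta^v(\pi',z)$. Since
$\bar\pi\in B^v(z)$, the set $K^v(z)$ is convex.

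(ii) Every signal belongs to
$L=\prod_{t\in\cT}\spn\{\varphi_t^\bullet(x,a):x\in\cX,\,a\in\cA\}$.
\qed

\subsection{Proof of Proposition~\ref{prop:relaxed}}\label{pf:relaxed}

Equip $\cS$ with the weak topology. It is nonempty, convex, compact and
metrizable.

We first show that $\bG$ is continuous from $\cS$ to $\HH$ with its norm
topology. Let $(e_i)$ be an orthonormal basis of $\HH$, and let $R_n$ be the
orthogonal projection onto the span of $e_1,\dots,e_n$. For $\theta\in\cS$,
\[
\|\bG\theta-\bG(R_n\theta)\|\le\max_{c\in C}\|c-R_nc\|,
\]
and the right-hand side tends to zero because $C$ is compact. It is thus
enough to prove that $\theta\mapsto\bG(R_n\theta)$ is continuous. Let
$\theta_k\to\theta$ in $\cS$. The functions
$f_{k,i}(v)=\langle\theta_k^v,e_i\rangle$ are uniformly bounded, and converge
weakly in $L^2(I)$ to $f_i(v)=\langle\theta^v,e_i\rangle$. Hence
$Gf_{k,i}\to Gf_i$ pointwise and boundedly. By~\eqref{eq:tensor} and
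dominated convergence, $\bG(R_n\theta_k)\to\bG(R_n\theta)$ in $\HH$.

Now define
\[
\Psi(\theta)=\{\eta\in\cS:\eta^v\in\cco K^v((\bG\theta)^v)
\text{ for a.e.\ }v\}.
\]
The values of $\Psi$ are convex, and they are nonempty by~\ref{F:max}. To
check that the graph is closed, let $\theta_k\to\theta$ and $\eta_k\to\eta$
in $\cS$, with $\eta_k\in\Psi(\theta_k)$. Along a subsequence, the profiles
$Z^{(k)}=\bG\theta_k$ converge a.e.\ to $Z=\bG\theta$. The function
$\beta^v(\cdot,p)$ is upper semicontinuous, since $\Pi$ is compact, $B^v$ has
a closed graph and $\Theta^v$ is continuous. It is bounded uniformly in $v$.
For every measurable $E\subseteq I$ and $p\in D$, Fatou's lemma gives
\[
\int_E\langle p,\eta^v\rangle\,dv
=\lim_k\int_E\langle p,\eta_k^v\rangle\,dv
\le\limsup_k\int_E\beta^v(Z^{(k),v},p)\,dv
\le\int_E\beta^v(Z^v,p)\,dv.
\]
By~\eqref{eq:support}, $\eta\in\Psi(\theta)$. Therefore~\ref{F:fix} provides
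a fixed point $\theta$ of $\Psi$, and $\bG\theta$ is a relaxed equilibrium
aggregate.
\qed

\subsection{Proof of Lemma~\ref{lem:normal}}\label{pf:normal}

Since $G$ is not $m$-thin, \eqref{eq:inj} holds for some set $E$ of positive
measure and some bounded $w_0,\dots,w_{m-1}$. This property passes to subsets
of $E$, and depends only on the restrictions of the $w_i$ to $E$.

The common zeros of the $w_i$ in $E$ form a null set, as one sees by taking
$h$ to be its indicator. After reordering the $w_i$ and shrinking $E$, we may
assume that $|w_0|\ge\max_i|w_i|$ and $|w_0|\ge\delta>0$ on $E$.
Multiplication by $w_0$ is then a bijection of $L^\infty(E)$. So we may
replace each $w_i$ by $w_i/w_0$. By Lusin's theorem, we can shrink $E$ to a
compact set of positive measure on which these functions are continuous.
Extend $w_0$ by the constant $1$, and extend the others by Tietze's theorem.
\qed

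\subsection{Proof of Lemma~\ref{lem:osc}}\label{pf:osc}

\textbf{Step 1. Construction.}
For $n\ge0$, let $D_n=[2^{-n-1},2^{-n+1}]$. Choose Lipschitz functions
$\lambda_n,\chi_n:\R\to[0,1]$ as follows. Each $\lambda_n$ vanishes outside
$D_n$, and $\sum_n\lambda_n=1$ on $(0,1]$. Each $\chi_n$ equals one on $D_n$
and vanishes outside $[2^{-n-2},2^{-n+2}]$. For Borel functions
$\xi_n:I\to[0,2\pi]$ to be chosen, put
\[
\vartheta(v,z)=\sum_{n\ge0}\chi_n(z)\xi_n(v),\qquad
\psi(v,z)=\tau(z)\sin\vartheta(v,z).
\]
The sum is locally finite for $z\ne0$, and $|\psi(v,z)|\le|z|$. So $\psi$ is
continuous in $z$. There are constants $L_n>0$, independent of $v$ and of the
choice of the $\xi_k$, such that $\lambda_n$ is $L_n$-Lipschitz on $\R$ and
$\vartheta(v,\cdot)$ is $L_n$-Lipschitz on $D_n$. Choose $\eta_n>0$ with
\[
(1+L_n)\eta_n+4\sqrt{L_n\eta_n}\le\varepsilon2^{-n-2}.
\]

Regard $I$ as a probability space, and let $\cF_N$ be generated by the first
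$N$ binary digits. As $\cK$ is relatively compact, there is $N_n$ such that
$\|f-\E[f\mid\cF_{N_n}]\|_1\le\eta_n$ for all $f\in\cK$. Choose pairwise
disjoint infinite sets $M_n\subseteq\{N_n+1,N_n+2,\dots\}$. Let
$\xi_n(v)/(2\pi)$ be the number whose binary digits are those of $v$ in the
positions $M_n$. Then $\xi_n$ is uniform on $[0,2\pi]$, and is independent of
the $\sigma$-field $\cG_n$ generated by the remaining digits. This
$\sigma$-field contains $\cF_{N_n}$, and every $\xi_k$ with $k\ne n$ is
$\cG_n$-measurable.

\medskip\noindent\textbf{Step 2. Estimate at one scale.}
Fix $g,F,s$ as in the statement, and fix $n$. Let $g',F'$ be the conditional
expectations of $g,F$ given $\cF_{N_n}$. Put
$\vartheta'(v)=\vartheta(v,F'(v))$,
$s'=\operatorname{sign}(\sin\vartheta')$ and $\delta=\sqrt{L_n\eta_n}$. On
the event $\{F'\in D_n\}\in\cG_n$, the phase $\vartheta'$ is the sum of
$\xi_n$ and a $\cG_n$-measurable function. On this event it is therefore
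uniform modulo $2\pi$, conditionally on $\cG_n$. It follows that
\[
\int_Ig'\lambda_n(F')s'\,dv=0,\qquad
\big|\{F'\in D_n,\ |\sin\vartheta'|\le\delta\}\big|\le\delta.
\]
We have $s=s'$ at almost every point where $F,F'\in D_n$,
$|\sin\vartheta'|>\delta$ and $L_n|F-F'|\le\delta$. By Markov's inequality,
the set $\Delta=\{F\in D_n,\ F'\in D_n,\ s\ne s'\}$ thus has measure at most
$\delta+L_n\eta_n/\delta=2\delta$. Also,
\[
|\lambda_n(F)s-\lambda_n(F')s'|
\le|\lambda_n(F)-\lambda_n(F')|+\min\{\lambda_n(F),\lambda_n(F')\}|s-s'|
\le L_n|F-F'|+2\cdot\one_\Delta.
\]
Together with $\|g-g'\|_1\le\eta_n$, this gives
\[
\Big|\int_Ig\lambda_n(F)s\,dv\Big|
\le\eta_n+L_n\eta_n+4\delta\le\varepsilon2^{-n-2}.
\]

\medskip\noindent\textbf{Step 3. Summation.}
We have $\one_{\{F>0\}}=\sum_n\lambda_n(F)$, and only the indices with
$2^{-n-1}\le\|F\|_\infty$ contribute. The sum of $\varepsilon2^{-n-2}$ over
these indices is at most $\varepsilon\|F\|_\infty$.
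\qed

\subsection{Proof of Lemma~\ref{lem:lac}}\label{pf:lac}

Put $\rho_{kl}=\rho_k\rho_l-\one_{\{k=l\}}$. Then
$\rho_{ll}(v)=\cos(2\pi\cdot2\cdot4^lv)$ and
\[
\rho_{kl}(v)=\cos\big(2\pi(4^l+4^k)v\big)+\cos\big(2\pi(4^l-4^k)v\big),
\qquad k<l.
\]
For fixed $l$, these frequencies are distinct and lie in
$[\frac34\cdot4^l,2\cdot4^l]$. These intervals are disjoint for different
$l$. Hence $(\rho_{kl})_{k\le l}$ is an orthogonal family in $L^2(I)$, whose
members have mean zero and norm at most one.

For finitely many real numbers $a_k$, we have
$(\sum_ka_k\rho_k)^2=\sum_ka_k^2+\sum_{k,l}a_ka_l\rho_{kl}$. Therefore
\[
\Big\|\sum_ka_k\rho_k\Big\|_{L^4(I)}^4
\le\Big(\sum_ka_k^2\Big)^2+\sum_ka_k^4+4\sum_{k<l}a_k^2a_l^2
\le3\Big(\sum_ka_k^2\Big)^2.
\]
Let $(b_p)$ be a basis of $U$ that is orthonormal in $L^2(E)$. Write
$c_k=\sum_pa_{k,p}b_p$, so that $R^2=\sum_{k,p}a_{k,p}^2$. The $L^4$ bound
follows, with $C_0=3^{1/4}\sum_p\|b_p\|_\infty$.

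For the lower bound, let $\gamma_{kl}^{pq}=\int_Eb_pb_q\rho_{kl}\,dv$. By
Bessel's inequality, these numbers are square summable. Choose $k_0$ with
$\sum_{p,q}\sum_{k,l\ge k_0}(\gamma_{kl}^{pq})^2\le1/4$. The Cauchy--Schwarz
inequality gives
\[
\int_E\Big(\sum_kc_k\rho_k\Big)^2dv
=R^2+\sum_{k,l,p,q}a_{k,p}a_{l,q}\gamma_{kl}^{pq}\ge\frac{R^2}2,
\]
as required.
\qed

\subsection{Proof of Proposition~\ref{prop:examples}}\label{pf:examples}

(i) The linear map $h\mapsto(G(w_ih))_{i\le m}$ sends the
infinite-dimensional space $L^\infty(E)$ into a finite-dimensional space. So
it has a nonzero kernel.

(ii) For $h\in L^2(I)$, the function $F=G_{\rm MM}h$ satisfies $-F''=h$ and
$F(0)=F(1)=0$. Thus $\langle h,G_{\rm MM}h\rangle=\int_I(F')^2\ge0$, and
$G_{\rm MM}$ is injective. Taking $E=I$ and $w_1=1$ shows that it is not
$1$-thin.

(iii) Use $\phi$ to identify labels with pairs $(v,\zeta)\in I^2$. Fix a
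Borel set $E\subseteq I^2$ of positive measure and bounded Borel functions
$w_1,\dots,w_m$. For each $v$, consider the $m$ homogeneous linear equations
\[
\sum_{j=0}^mc_j\int_I\one_E(v,\zeta)\,w_i(v,\zeta)\,\zeta^j\,d\zeta=0,
\qquad1\le i\le m.
\]
They have a solution $c(v)$ on the unit sphere of $\R^{m+1}$, which can be
chosen measurably by~\ref{F:sel}. The function
$h(v,\zeta)=\one_E(v,\zeta)\sum_jc_j(v)\zeta^j$ is bounded, and is nonzero
a.e.\ on $E$. Since $\widetilde G$ does not depend on $\zeta$, Fubini's
theorem gives $\widetilde G(w_ih)=0$ for all $i$.
\qed

\end{document}
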